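# THE EFFICIENT FRONTIER OF TOTAL COST AND BOTTLENECK TIME IN THE RANDOM PLANAR ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ warehouses and $n$ markets placed independently and uniformly in a square, each with unit supply or demand. The time of a route is its length, and its cost is the $p$th power of its length. For every fixed $p>0$ and $\varepsilon>0$ we determine, to first order as $n\to\infty$, the least total cost under a cap $r$ on the bottleneck time, for all $r$ at least $1+\varepsilon$ times the smallest feasible cap. If $p\ge1$, the cap costs nothing to first order. Thus one assignment attains both the Ajtai–Komlós–Tusnády optimum and the Leighton–Shor optimum, each within a factor $1+o(1)$. If $p<1$, the least cost is asymptotic to the unconstrained minimum plus $r^{p-1}$ times the minimum total distance. It follows that one assignment is asymptotically optimal for both objectives exactly when $p<1/3$ or $p\ge1$. For a stated range of caps we also find the least number of long shipments.

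## 1. INTRODUCTION

Srinivasan and Thompson [22] judged a transportation plan by three objectives: total cost, bottleneck time, and the amount shipped on the slowest routes. Building on work on the bottleneck problem [12, 13, 23], they gave algorithms that list the efficient solutions of a given instance. Such a list does not tell us when the objectives really conflict, or by how much. We answer that question for the basic random geometric model.

Let $L=\sqrt n$, $Q=[0,L]^2$ and $t=\ln n$. The warehouses $X_1,\dots,X_n$ and the markets $Y_1,\dots,Y_n$ are independent and uniform in $Q$. An *assignment* is a permutation $\pi$, and its routes have lengths $d_i=|X_i-Y_{\pi(i)}|$. Define

(1) Total cost: $\quad TC_p(\pi)=\sum_i d_i^{\,p}$,

(2) Bottleneck time: $\quad BT(\pi)=\max_i d_i$,

(3) Long shipments: $\quad SB_a(\pi)=\#\{i: d_i>t^a\}$.

Since all route lengths are distinct, exactly one shipment has the bottleneck time. For this reason (3), which counts a whole class of slow routes, replaces the third objective of [22].

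Let $TC_p^*$ and $BT^*$ be the separate minima of (1) and (2). The efficient pairs $(TC,BT)$ are the corners of the function
$$TC_p(r)=\min\{TC_p(\pi):BT(\pi)\le r\},\qquad r\ge BT^*.$$

The separate minima have been much studied. For $p\ge1$, Ajtai, Komlós and Tusnády [2] showed that $TC_p^*$ has order $nt^{p/2}$. The constant for $p=2$ was predicted in [8] and established in [4]. On the torus, the constants for all finite $p\ge1$ are characterized in [5]. For $p<1$ the order is $n$ [7]. Leighton and Shor [15] showed that $BT^*$ has order $t^{3/4}$; for recent finer analysis see [9, 19].

Less is known about meeting two objectives with one assignment. Shor [21] bounds one coordinate of the routes uniformly and the other on average. Talagrand's ultimate matching conjecture [25] asks for exponential moment bounds that would give the orders in [2] and [15] together, up to unspecified constant factors. We do not treat that conjecture. Our concern is the frontier itself, with exact first-order constants, on which we know of no earlier result.

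Fix $p>0$ and $\varepsilon>0$. We prove that, in probability and uniformly over $r\ge(1+\varepsilon)BT^*$,

(4) $\quad TC_p(r)\sim TC_p^*\quad$ if $p\ge1$,

(5) $\quad TC_p(r)\sim TC_p^*+r^{p-1}TC_1^*\quad$ if $0<p<1$.

When $r$ has order $t^{3/4}$, the last term of (5) has order $nt^{(3p-1)/4}$. The two objectives therefore conflict to first order exactly when $1/3\le p<1$. The proofs do not use the values of any limiting constants. We make no claim about the caps between $BT^*$ and $(1+\varepsilon)BT^*$.

As in [4, 8], we first replace assignments by flows. We then repair a cheap flow on the small set where it is too strong, using shortest-path potentials as in planar network flow [14]. The repair needs a bound on the flow across *open* paths, whereas feasibility of the bottleneck problem controls only *closed* paths. Closing an open path in the obvious way loses a factor 2. The main new step removes this loss by exploiting the symmetry between warehouses and markets.

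Section 2 contains the preliminaries. Section 3 constructs a flow that is nearly optimal for both objectives, and Section 4 deduces (4). Section 5 treats long shipments. Section 6 proves (5) and locates the transition at $p=1/3$.

## 2. PRELIMINARY DEFINITIONS AND RESULTS

"With high probability" (whp) means with probability tending to one. The positive constants $c,C$ may change from line to line and may depend on the fixed parameters, but not on $n$ or $r$. Norms $\|\cdot\|_q$ and measures $|E|$ of sets are normalized by the area of $Q$, or of a period cell for periodic objects. The exponent conjugate to $q$ is $q'$.

Put $\mu=\sum\delta_{X_i}$ and $\nu=\sum\delta_{Y_i}$. For two measures of equal mass, $W_q$ is the least $L^q$ mean displacement over their couplings. A coupling of $\mu$ and $\nu$ is a *fractional assignment*. By Birkhoff's theorem it is a mixture of assignments that use only its routes. Hence $W_q(\mu,\nu)^q=TC_q^*/n$ and $W_\infty(\mu,\nu)=BT^*$.

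We use three known results.

**(K1)** [2]; see also [4]. For $1\le q<\infty$ and $m$ independent uniform points in the unit square, the expected value of $W_q^q$ between the empirical and uniform laws is at most $C(\ln(m+1)/m)^{q/2}$. Also $cn\sqrt t\le TC_1^*\le Cn\sqrt t$ whp.

**(K2)** [15, 20]. We have $ct^{3/4}\le BT^*\le Ct^{3/4}$ whp. (For the two-sample lower bound, [20] and Hall's theorem give an upper set $U$ with $\mu(U)-\nu(U)\ge cLt^{3/4}$. This difference is at most the number of markets within $BT^*$ of the staircase bounding $U$, which is $O(L\cdot BT^*)$.)

**(K3)** [7]. For $0<p<1$, we have $cn\le TC_p^*\le Cn$ whp.

**DEFINITION 1:** A length is *dyadic* if it equals $L2^{-k}$ for an integer $k\ge0$. For dyadic $\ell$, divide $Q$ into squares of side $\ell$, called *$\ell$-cells*, and let $P_\ell$ denote averaging over these cells. Write $\mu_\ell=P_\ell\mu$, $\nu_\ell=P_\ell\nu$ and $\xi_\ell=\mu_\ell-\nu_\ell$; these are piecewise constant densities. Let $h$ be the dyadic length in $[t^{5/8},2t^{5/8})$, and put $\xi=\xi_h$.

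**LEMMA 1:** For every dyadic $\ell$, $\mathbb E\|\xi_\ell\|_1\le2\min(1,1/\ell)$. Moreover, the following hold whp.

(a) For all dyadic $\ell\ge h$, both $|\mu_\ell-1|$ and $|\nu_\ell-1|$ are at most $C\sqrt t/\ell$, and hence at most $\delta:=Ct^{-1/8}$.

(b) For fixed $q<\infty$, there is a coupling of $\mu$ with $\mu_h$ that moves mass only within $h$-cells and has $L^q$ mean displacement at most $\ln t$. The same holds for $\nu$.

**PROOF:** The count in an $\ell$-cell has mean $\ell^2$ and variance at most $\ell^2$, which gives the first claim. Part (a) follows from Chernoff's bound and a union bound. For (b), condition on counts satisfying (a), and apply (K1) in each $h$-cell. The expected mean $q$th power of the displacement is at most $C(\ln h)^{q/2}$. Now use Markov's inequality. Q.E.D.

Writing $w_q=W_q(\mu_h,\nu_h)$, we therefore have whp

(6) $\quad |w_q-(TC_q^*/n)^{1/q}|\le2\ln t\quad(q<\infty),\qquad w_\infty\le BT^*+3h.$

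**DEFINITION 2:** A *flow for* a bounded function $\zeta$ on $Q$ is an integrable vector field $b$ such that $\int_Q b\cdot\nabla f=-\int_Q f\zeta$ for all Lipschitz $f$.

**REMARK 1:** We extend functions and vector fields to the plane by repeated reflection in the sides of $Q$. A flow for $\zeta$ then becomes a $2L$-periodic field whose divergence is the extension of $\zeta$. Conversely, given any periodic field with this divergence, reflect its four pieces back to $Q$ and average them. The result is a flow for $\zeta$, and no $L^q$ norm has increased.

The next two lemmas are standard ways of passing between couplings and flows; compare [16] and [10].

**LEMMA 2:** Assume Lemma 1(a). For $1\le q\le\infty$ and Lipschitz $f$,

(7) $\quad \frac1n\int_Q f\xi\le(1+\delta)\,w_q\,\|\nabla f\|_{q'}.$

**PROOF:** The case $q=1$ is immediate. For $1<q<\infty$, move the mass at constant speed along the segments of an optimal coupling. The intermediate densities are at most $1+\delta$. Indeed, $\int\rho^m$ is convex along this interpolation for every $m>1$ ([17]; [3, Proposition 9.3.9]), and we may let $m\to\infty$. Integrating $\nabla f$ along the segments and applying Hölder's inequality gives (7). For $q=\infty$, use $w_q\le w_\infty$ and let $q\to\infty$. Q.E.D.

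**LEMMA 3:** Let $\alpha,\beta\ge0$ be bounded densities on $Q$. Let $b$ be a flow for $\alpha-\beta$ with $|b|\le r\min(\alpha,\beta)$. Then some coupling of $\alpha$ and $\beta$ has all displacements at most $r$. If $\alpha,\beta\ge1-\delta$ and $1\le q<\infty$, the integral of the $q$th power of its displacement is at most $(1-\delta)^{1-q}\int_Q|b|^q$.

**PROOF:** The densities $\rho_\tau=(1-\tau)\alpha+\tau\beta$, $0\le\tau\le1$, solve the continuity equation with velocity $b/\rho_\tau$ (zero where $\rho_\tau=0$). This velocity is bounded by $r$. By the superposition principle [3, Theorem 8.2.1], there is a measure on its integral curves whose time marginals are the $\rho_\tau$. Couple the two ends of each curve. By Jensen's inequality the cost is at most $\int_0^1\!\int|b|^q\rho_\tau^{1-q}\,dx\,d\tau$. Q.E.D.

Let $M$ be the centered Hardy–Littlewood maximal operator of the plane. We use its weak $(1,1)$ and strong $(q,q)$ inequalities for periodic functions.

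**DEFINITION 3:** Given points $x,y$ and $0<\eta\le\frac12$, let $z$ be uniform in the disc of radius $\eta|x-y|$ about $(x+y)/2$. The *pencil* from $x$ to $y$ is the random broken line $\sigma$ from $x$ through $z$ to $y$. Expectation over $z$ is written $\mathbb E_z$.

The length of $\sigma$ is at most $(1+2\eta)|x-y|$. For every $\varphi\ge0$,

(8) $\quad \mathbb E_z\int_\sigma\varphi\,ds\le\eta^{-2}|x-y|\,\big(M\varphi(x)+M\varphi(y)\big).$

To see this, note that $x+\tau(z-x)$ is uniform on a disc of radius $\tau\eta|x-y|$ contained in the disc of radius $\tau|x-y|$ about $x$. Also $|z-x|\le|x-y|$. The second segment is treated in the same way.

## 3. A FLOW THAT IS NEARLY OPTIMAL FOR BOTH OBJECTIVES

We first show that a nearly optimal flow in $L^q$ can be chosen with slightly better integrability. The method is Lipschitz truncation [1]. The choice of level for $q>1$ is in the spirit of [11], and the sharp constant for $q=1$ is in the spirit of [18].

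**LEMMA 4:** Let $1\le q<\infty$ and $0<\eta<1$. There is $\bar q\in(q,q+1]$, depending only on $q$ and $\eta$, such that whenever Lemma 1(a) holds, $\xi$ has a flow $b$ with

(9) $\quad \|b\|_{\bar q}\le(1+\delta)\big[(1+\eta)w_q+\eta\,w_{q+2}\big].$

**PROOF:** Put $s=\bar q'$, $m=(q+2)'$ and $m_1=(q+1)'$, so that $m<m_1\le s<q'$. Let $f$ be Lipschitz with $\|\nabla f\|_s\le1$. It suffices to find a Lipschitz $g$ with

(10) $\quad \|\nabla g\|_{q'}\le1+\eta,\qquad\|\nabla(f-g)\|_m\le\eta.$

For then (7), applied to $g$ and to $f-g$, bounds $\frac1n\int f\xi$ by the right side of (9), and the Hahn–Banach theorem supplies $b$.

Let $k$ be a large integer. We shall choose a set $E$ with $|E|\le C/k$, where $C$ depends only on $q$. We let $g$ be an extension of $f|_{Q\setminus E}$ with the same Lipschitz constant. Then $\nabla g=\nabla f$ almost everywhere off $E$. Once the first inequality of (10) holds, Hölder's inequality gives
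$$\|\nabla(f-g)\|_m\le3|E|^{1/m-1/m_1}.$$
This is at most $\eta$ for large $k$, so only the first inequality needs proof.

*Case $q>1$.* The maximal inequality gives $\sum_{j\ge0}2^{js}\,|\{M|\nabla f|>2^j\}|\le C$. Hence there is $\Lambda\in[1,2^k]$ such that $E=\{M|\nabla f|>\Lambda\}$ satisfies $\Lambda^s|E|\le C/k$. By (8) with parameter $\frac12$, $f$ is $8\Lambda$-Lipschitz off $E$. Also $|\nabla f|\le\Lambda$ almost everywhere off $E$. Thus
$$\|\nabla g\|_{q'}^{q'}\le\Lambda^{q'-s}+(8\Lambda)^{q'}|E|\le2^{k(q'-s)}(1+C/k).$$
Take $k$ large, and then $\bar q$ close to $q$.

*Case $q=1$.* Let $E=\{M(|\nabla f|^s)>k\}$, so that $|E|\le C/k$. For $x,y\notin E$, use the pencil with parameter $\eta/4$. Hölder's inequality and (8) give
$$|f(x)-f(y)|\le\mathbb E_z\int_\sigma|\nabla f|\,ds\le(1+\eta/2)\,(32k/\eta^2)^{1/s}\,|x-y|.$$
Take $k$ large, and then $s$ large. Q.E.D.

We now come to the central estimate. All paths are polygonal, and $|\gamma|$ denotes length. For a closed path $\Gamma$, let $I_\Gamma$ be its winding number function. The Banchoff–Pohl inequality [6] states that

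(11) $\quad \int_{\mathbb R^2}I_\Gamma^2\le|\Gamma|^2/4\pi.$

For a smooth field $b$, write $b[\gamma]=\int_\gamma(b_1\,dx_2-b_2\,dx_1)$ for its flux across $\gamma$. Green's formula reads $b[\Gamma]=\int I_\Gamma\operatorname{div}b$.

By (7) with $q=\infty$ and the Hahn–Banach theorem, $\xi$ has a flow bounded by $R_0=(1+\delta)w_\infty$. Extend this flow by reflection, mollify it, apply Green's formula, and remove the mollifier. We obtain

(12) $\quad \int I_\Gamma\,\xi\le R_0|\Gamma|\quad$ for every closed path $\Gamma$.

By (6) and (K2), $R_0\le BT^*+Ct^{5/8}$ whp.

**DEFINITION 4:** Let $\gamma$ be a path from $x$ to $y$, and let $\sigma$ be the pencil from $x$ to $y$ with parameter $\frac12$. Let $\gamma-\sigma$ denote $\gamma$ followed by the reverse of $\sigma$. Define
$$\Phi(\gamma)=\mathbb E_z\int I_{\gamma-\sigma}\,\xi .$$

Inequality (12) bounds $\Phi(\gamma)$ only by $R_0(|\gamma|+\mathbb E_z|\sigma|)$, which is at least $2R_0|\gamma|$ when $\gamma$ is straight. The next lemma shows that the closing path need not be paid for.

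**LEMMA 5:** With high probability, every path $\gamma$ in the plane with $|\gamma|\le L$ satisfies
$$\Phi(\gamma)\le(BT^*+Ct^{5/8})\,|\gamma|.$$

**PROOF:** Let $\mathcal N=n^{-1}\mathbb Z^2\cap[-4L,4L]^2$. For distinct $x,y\in\mathcal N$ with $|x-y|\le2L$, put
$$\rho(x,y)=\sup\{\Phi(\gamma)/|\gamma|:\ \gamma\text{ goes from }x\text{ to }y,\ |\gamma|\le2L\}.$$
There are at most $n^7$ such pairs when $n$ is large.

*Step 1: one of the two directions is good.* Let $\gamma$ go from $x$ to $y$, and let $\gamma'$ go from $y$ to $x$. The two pencils are reverses of each other, so they cancel in $\Phi(\gamma)+\Phi(\gamma')$. By (12), this sum is at most $R_0(|\gamma|+|\gamma'|)$. Therefore

(13) $\quad \min\{\rho(x,y),\rho(y,x)\}\le R_0.$

*Step 2: the two directions nearly agree.* Interchange $X_i$ and $Y_i$ according to independent fair signs $\epsilon_i$. This does not change the law of the sample. Condition on the points before the interchange. We may assume that every $h$-cell contains at most $3h^2$ of the $2n$ points, since this holds whp and does not depend on the signs.

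Fix $\gamma$ with $|\gamma|\le2L$. Since $|\gamma-\sigma|\le3|\gamma|$, inequality (11) shows that $\mathbb E_zI_{\gamma-\sigma}$ has unnormalized $L^2$ norm at most $|\gamma|$. Its support meets at most 25 reflected copies of $Q$. Summing over these copies gives a function $J$ on $Q$ with $\int_QJ^2\le25|\gamma|^2$, and
$$\Phi(\gamma)=\sum_i\epsilon_ia_i,\qquad a_i=P_hJ(X_i)-P_hJ(Y_i),\qquad \sum_ia_i^2\le6\int_Q(P_hJ)^2\le150|\gamma|^2 .$$
Thus $\rho(x,y)$ is a supremum of linear forms in $\epsilon$ whose coefficient vectors have Euclidean norm at most $\sqrt{150}$. By Talagrand's inequality for convex Lipschitz functions of independent signs [24], it differs from its median by more than $u$ with probability at most $4e^{-cu^2}$.

Reversing a path changes the sign of $\Phi$. Hence $\rho(y,x)$ is the same function as $\rho(x,y)$, evaluated at $-\epsilon$. The two therefore have the same conditional law and the same median. Take $u=C\sqrt t$ and a union bound. Then whp $|\rho(x,y)-\rho(y,x)|\le C\sqrt t$ for all pairs. With (13), this gives

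(14) $\quad \rho(x,y)\le R_0+C\sqrt t\quad$ for all pairs.

*Step 3: arbitrary endpoints.* We may assume $|\xi|\le1$. If $|\gamma|\le1$, then (11) and the integrality of winding numbers give $\Phi(\gamma)\le|\gamma|^2\le|\gamma|$.

Otherwise, use periodicity to place the start of $\gamma$ in $[-L,L]^2$. Extend $\gamma$ at each end by a segment of length at most $1/n$, so that both endpoints lie in $\mathcal N$. Under the natural coupling, the middle vertex of the pencil moves by at most $2/n$. The two closed paths then differ by four triangles, each with one side at most $2/n$ and diameter at most $2L$. So $\Phi$ changes by at most $8L/n$. Apply (14) to the extended path, or (12) if its endpoints coincide. Q.E.D.

**THEOREM 1:** Let $1\le q<\infty$ and $\varepsilon>0$. With high probability, $\xi$ has a flow $b$ satisfying both
$$\|b\|_\infty\le(1+\varepsilon)BT^*\qquad\text{and}\qquad\|b\|_q\le(1+\varepsilon)(TC_q^*/n)^{1/q}.$$

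**PROOF:** Fix $\kappa>0$. We show that the probability of failure is at most $\kappa+o(1)$.

By (K1), (6) and Markov's inequality, there is a constant $K$ such that $c\sqrt t\le w_q\le w_{q+2}\le K\sqrt t$, except with probability $\kappa+o(1)$. Apply Lemma 4 with $\eta$ small in terms of $\varepsilon$ and $K$. We obtain a fixed $\bar q>q$ and a flow $b^0$ with

(15) $\quad \|b^0\|_q\le\|b^0\|_{\bar q}\le(1+\varepsilon/2)(TC_q^*/n)^{1/q}\le C\sqrt t.$

Extend $b^0$ by reflection and convolve it with a smooth probability kernel. Call the resulting field $v$; it also satisfies (15). The functional $\Phi$ formed from $\operatorname{div}v$ is an average of the original functional over translates of the path. It therefore obeys Lemma 5. All bounds below are independent of the kernel.

*The good set.* Put $\lambda=t^{3/4}/\ln t$ and $G=\{M|v|\le\lambda\}$. This set is closed and periodic, and

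(16) $\quad |G^c|\le C(\sqrt t/\lambda)^{\bar q}=C(t^{-1/4}\ln t)^{\bar q}.$

Suppose that $\gamma$ has both endpoints in $G$ and that $|\gamma|\le L$. Green's formula, Lemma 5 and (8) give
$$v[\gamma]=\Phi(\gamma)+\mathbb E_z\,v[\sigma]\le(BT^*+Ct^{5/8}+8\lambda)\,|\gamma|.$$

We next remove the restriction on the length. By (16), every point is within distance $D=o(L)$ of $G$. If $|\gamma|>L$, cut $\gamma$ into pieces with lengths between $L/4$ and $L/2$. At each cut insert a segment to $G$ and back. This leaves the flux unchanged and multiplies the length by at most $1+8D/L$. The new path is a concatenation of paths of length at most $L$ with endpoints in $G$. Since $\lambda=o(BT^*)$ by (K2), we conclude that for some $R=(1+o(1))BT^*$,

(17) $\quad v[\gamma]\le R|\gamma|\quad$ for every path with both endpoints in $G$.

*The repair.* Define
$$\psi(x)=\inf\{R|\gamma|-v[\gamma]:\ \gamma\text{ goes from a point of }G\text{ to }x\}.$$
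This is finite: append a fixed segment from $x$ to $G$ and use (17). It is periodic, and by (17) it vanishes on $G$. Appending the segment $S$ from $x$ to $y$ gives
$$\psi(y)-\psi(x)+v[S]\le R|y-x|.$$
Hence $\psi$ is Lipschitz, and $|\nabla\psi+(-v_2,v_1)|\le R$ almost everywhere.

Set $\tilde v=v+(\partial_2\psi,-\partial_1\psi)$. This field has the same divergence as $v$ and is bounded by $R$. It equals $v$ almost everywhere on $G$, because $\nabla\psi=0$ almost everywhere on the zero set of $\psi$. By (16) and (K2),
$$\|\tilde v\|_q^q\le\|v\|_q^q+R^q|G^c|\le\|v\|_q^q+C\,t^{q/2}\,t^{-(\bar q-q)/4}(\ln t)^{\bar q}.$$
The last term is $o(t^{q/2})$, while $TC_q^*/n\ge ct^{q/2}$. So $\tilde v$ satisfies both required bounds for large $n$.

Finally, let the kernel shrink to a point and take a weak-$*$ limit of the bounded fields $\tilde v$. The limit has divergence $\xi$ and satisfies the same bounds. Remark 1 turns it into a flow on $Q$. Q.E.D.

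## 4. EFFICIENT PAIRS $(TC,BT)$ FOR $p\ge1$

**THEOREM 2:** Fix $p\ge1$ and $\varepsilon>0$. With high probability there is an assignment $\pi$ with
$$BT(\pi)\le(1+\varepsilon)BT^*\qquad\text{and}\qquad TC_p(\pi)\le(1+\varepsilon)TC_p^*.$$

**PROOF:** Take $b$ from Theorem 1, with $q=p$ and a small $\varepsilon_1$ in place of $\varepsilon$. Lemma 3 couples $\mu_h$ and $\nu_h$ with maximum displacement at most $\|b\|_\infty/(1-\delta)$ and $L^p$ mean displacement at most $\|b\|_p/(1-\delta)$.

Compose this coupling with the two couplings of Lemma 1(b). This adds at most $3h=o(BT^*)$ to the maximum displacement. It adds at most $2\ln t=o(\sqrt t)$ to the $L^p$ mean. The result is a fractional assignment that satisfies both bounds if $\varepsilon_1$ is small enough. In its Birkhoff decomposition, choose an assignment whose cost is at most the average. Q.E.D.

Since $TC_p(r)$ is nonincreasing in $r$ and at least $TC_p^*$, Theorem 2 proves (4).

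**REMARK 2:** Theorem 2 does not say that a minimum-cost assignment has a nearly optimal bottleneck. It says that a nearly ideal solution is found by deleting all routes longer than $(1+\varepsilon)BT^*$ and minimizing cost over the rest. This is a single restricted problem of the kind solved repeatedly in Algorithm 1 of [22].

## 5. EFFICIENT PAIRS $(BT,SB)$

A flow can also be carried by a few long shipments, with all other warehouses served locally. Call a set of disjoint routes an *$H$-pairing* if each route lies within an $H$-cell and, in each cell, either all warehouses or all markets are used.

**LEMMA 6:** Fix $A\ge1$ and $\varepsilon>0$. With high probability the following holds for every $r$ with $(1+\varepsilon)BT^*\le r\le t^A$. There is a dyadic $H\ge h$ such that, for every $H$-pairing, some fractional assignment uses only routes of length at most $r$ and is the sum of

(i) weights at most 1 on the routes of the pairing, and

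(ii) further shipments of total amount at most $(1+\varepsilon)TC_1^*/r$.

**PROOF:** Let $H$ be the largest dyadic length not exceeding $\max(h,rt^{-1/8})$. Then $H=o(r)$ and $r/H\le2t^{1/8}$. By Lemma 1 and Markov's inequality, whp

(18) $\quad \sum_{h\le\ell\le t^A}\ell\,\|\xi_\ell\|_1\le\ln^2t,$

where the sum runs over $O(\ln t)$ dyadic lengths.

*Step 1: a flow for $\xi_H$.* Let $\varphi$ have mean zero on a square $[0,\ell]^2$, and let $\bar\varphi(x_2)$ be its average over the row at height $x_2$. The field
$$\Big(\int_0^{x_1}\big(\varphi(u,x_2)-\bar\varphi(x_2)\big)\,du,\ \int_0^{x_2}\bar\varphi(u)\,du\Big)$$
is a flow for $\varphi$ on that square and is bounded by $3\ell\sup|\varphi|$. Apply this to $\xi_\ell-\xi_{2\ell}$ in each $2\ell$-cell, for $h\le\ell<H$. The resulting flow has supremum at most $C\sqrt t$, by Lemma 1(a), and $L^1$ norm at most $C\ell\|\xi_\ell\|_1$.

Subtract these flows from the flow of Theorem 1, taken with $q=1$ and $\varepsilon/2$. By (18), we obtain a flow $b$ for $\xi_H$ with
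$$\|b\|_\infty\le(1+\varepsilon/2+o(1))BT^*,\qquad n\|b\|_1\le(1+\varepsilon/2+o(1))TC_1^*.$$

*Step 2: the mass that travels.* Put $r'=r-3H$, $\theta=|b|/r'$ and $m=\min(\mu_H,\nu_H)$. For large $n$ we have $\theta\le1-\delta\le m$. Define
$$\alpha=\theta+\mu_H-m,\qquad\beta=\theta+\nu_H-m.$$
Then $\alpha-\beta=\xi_H$ and $\min(\alpha,\beta)=\theta$. By Lemma 3, $\alpha$ and $\beta$ have a coupling with displacements at most $r'$. Its total mass is
$$n\|b\|_1/r'+\tfrac n2\|\xi_H\|_1 .$$
By (18), $r\|\xi_H\|_1\le2t^{1/8}\ln^2t=o(\sqrt t)$. So by (K1) the mass is at most $(1+\varepsilon)TC_1^*/r$.

*Step 3: the fractional assignment.* An $H$-cell $B$ contains $\int_Bm$ routes of the pairing. Give each of them the weight $1-\int_B\theta/\int_Bm$, which lies in $[0,1]$. The unshipped supply in $B$ is then $\int_B\alpha$, and the unmet demand is $\int_B\beta$.

Ship between cells the amounts prescribed by the coupling of Step 2. Within each cell, divide these amounts in proportion to the remaining supplies and demands. Every route so used has length at most $r'+2\sqrt2H\le r$. Q.E.D.

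**THEOREM 3:** Fix $\frac14<a<\frac12$ and $0<\varepsilon<1$. With high probability the following hold for all $r$ with $(1+\varepsilon)BT^*\le r\le t^{a+1/2}/\ln t$.

(a) Every assignment with $BT(\pi)\le r$ has $SB_a(\pi)\ge(1-\varepsilon)TC_1^*/r$.

(b) Some assignment satisfies simultaneously
$$BT(\pi)\le r,\qquad SB_a(\pi)\le(1+\varepsilon)TC_1^*/r,\qquad TC_1(\pi)\le(1+\varepsilon)TC_1^*.$$

**PROOF:** Whenever $BT(\pi)\le r$,

(19) $\quad TC_1^*\le TC_1(\pi)\le r\,SB_a(\pi)+nt^a.$

Since $nt^a=o(TC_1^*)$, part (a) follows.

For (b), apply Lemma 6 with $\varepsilon/2$. Let $\ell$ be a dyadic length in $[t^a/4,t^a/2]$. Form the $H$-pairing by first pairing as many points as possible within each $\ell$-cell, and then pairing the remainder arbitrarily within each $H$-cell. At most $n\|\xi_\ell\|_1$ of its routes are longer than $t^a$. By Lemma 1, this number is whp at most $nt^{-a}\sqrt{\ln t}$, which is $o(TC_1^*/r)$.

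The fractional assignment therefore ships at most $(1+\varepsilon/2+o(1))TC_1^*/r$ on long routes. Some assignment in its Birkhoff decomposition does at least as well. The bound on $TC_1(\pi)$ then follows from (19). Q.E.D.

**REMARK 4:** In (b), the long routes have total length at least $(1-o(1))TC_1^*$. Their mean length is thus at least $(1-o(1))r/(1+\varepsilon)$. In this solution, the long shipments are essentially shipments at the bottleneck time.

## 6. EFFICIENT PAIRS $(TC,BT)$ FOR $p<1$

Let $0<p<1$, and let $D(H)$ be the least cost of an $H$-pairing. In particular $D(L)=TC_p^*$. The next lemma shows that the short routes of *any* assignment already account for this cost, up to a small error.

**LEMMA 7:** With high probability, for every assignment $\pi$ there is $u\in[t^{1/8},t^{1/4}]$ such that, for all dyadic $H\ge h$,

(20) $\quad D(H)\le\sum_{d_i\le u}d_i^{\,p}+\dfrac{C\,TC_p(\pi)}{\ln t}+o(n).$

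The term $o(n)$ does not depend on $\pi$ or $H$.

**PROOF:** Put $u_0=t^{1/8}$ and
$$Z=n\sum_{\ell\text{ dyadic}}\min(\ell^p,u_0^{p-1}\ell)\,\|\xi_\ell\|_1 .$$
Lemma 1 gives $\mathbb EZ\le Cnu_0^{p-1}\ln u_0$, so $Z=o(n)$ whp. Let $N$ be the number of warehouses within $t^{1/4}$ of the boundary of an $h$-cell. Then $\mathbb EN\le Cnt^{1/4}/h$, so $t^{1/4}N=o(n)$ whp.

For any $d>0$, the sum of $\min(u^{p-1}d,u^p)$ over all powers of two $u$ is at most $Cd^p$. The interval $[t^{1/8},t^{1/4}]$ contains at least $c\ln t$ powers of two. One of them therefore satisfies

(21) $\quad \sum_i\min(u^{p-1}d_i,u^p)\le C\,TC_p(\pi)/\ln t.$

In each $H$-cell, discard surplus points so that the warehouses and markets are equally many. In all, $n\|\xi_H\|_1$ points are discarded. The function $|x-y|^p$ is a metric. By Kantorovich duality in each cell, there is a function $f$ with $0\le f\le2H^p$, satisfying $|f(x)-f(y)|\le|x-y|^p$ within each cell, such that
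$$D(H)\le\int f\,d(\mu-\nu)+2H^pn\|\xi_H\|_1\le\int f\,d(\mu-\nu)+2Z.$$

Define $F(x)=\inf_y\{f(y)+u^{p-1}|x-y|\}$, where $y$ ranges over the cell of $x$, and put $g=f-F$. Then $0\le F\le f$ and $0\le g\le u^p$. Within a cell, $F$ is $u^{p-1}$-Lipschitz, and consequently
$$|F(x)-F(y)|\le2\min\big(|x-y|^p,\ u^{p-1}|x-y|\big).$$

Expand $F=P_HF+\sum_{\ell<H}(P_\ell F-P_{2\ell}F)$. The term of index $\ell$ is constant on $\ell$-cells and is bounded by $C\min(\ell^p,u_0^{p-1}\ell)$. Also $0\le P_HF\le2H^p$. Hence $\int F\,d(\mu-\nu)\le CZ$.

It remains to bound $\int g\,d(\mu-\nu)=\sum_i\big(g(X_i)-g(Y_{\pi(i)})\big)$. There are three kinds of route.

- A route with $d_i\le u$ that lies within one $H$-cell contributes at most $d_i^{\,p}+u^{p-1}d_i$.
- A route with $d_i>u$ contributes at most $u^p$.
- At most $N$ routes with $d_i\le u$ join different $H$-cells, and each contributes at most $u^p\le t^{1/4}$.

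Adding these bounds and using (21) gives (20). Q.E.D.

**THEOREM 4:** Fix $0<p<1$ and $\varepsilon>0$. With high probability, for all $r\ge(1+\varepsilon)BT^*$,
$$1-\varepsilon\ \le\ \frac{TC_p(r)}{TC_p^*+r^{p-1}TC_1^*}\ \le\ 1+\varepsilon.$$

**PROOF:** *Lower bound.* Let $BT(\pi)\le r$, and take $u$ from Lemma 7. The routes longer than $u$ have total length at least $TC_1^*-nt^{1/4}$, and each satisfies $d_i^{\,p}\ge r^{p-1}d_i$. Combine this with (20) for $H=L$:
$$\Big(1+\frac C{\ln t}\Big)TC_p(\pi)\ge TC_p^*-o(n)+r^{p-1}\big(TC_1^*-nt^{1/4}\big).$$
By (K1) and (K3), the errors are of smaller order than the corresponding main terms.

*Upper bound.* Apply (20) to an assignment of minimum cost. This gives $D(H)\le(1+o(1))TC_p^*$ for all dyadic $H\ge h$.

Put $A=1/(1-p)$, and suppose first that $r\le t^A$. Apply Lemma 6, with $\varepsilon/2$, to a cheapest $H$-pairing. Each unit of the further shipments costs at most $r^p$. By Birkhoff's theorem,
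$$TC_p(r)\le D(H)+(1+\varepsilon/2)\,r^{p-1}TC_1^*,$$
which is the required bound.

If $r>t^A$, then $TC_p(r)\le TC_p(t^A)$. At the cap $t^A$ the second term is $O(nt^{-1/2})$, which is negligible beside $TC_p^*$. Q.E.D.

**THEOREM 5:** Fix $p>0$. There are assignments $\pi_n$ with
$$TC_p(\pi_n)/TC_p^*\to1\qquad\text{and}\qquad BT(\pi_n)/BT^*\to1\qquad\text{in probability}$$
if and only if $p<\frac13$ or $p\ge1$. For $\frac13\le p<1$ and any fixed $K>1$, whp
$$c\,(\ln n)^{(3p-1)/4}\ \le\ \frac{TC_p(K\cdot BT^*)}{TC_p^*}-1\ \le\ C\,(\ln n)^{(3p-1)/4}.$$

**PROOF:** For $p\ge1$, apply Theorem 2 and let $\varepsilon$ tend to zero sufficiently slowly.

Let $p<1$ and $r=K\cdot BT^*$. By (K1)–(K3), whp the ratio $r^{p-1}TC_1^*/TC_p^*$ lies between two positive multiples of
$$t^{3(p-1)/4}\,t^{1/2}=t^{(3p-1)/4}.$$
If $p<\frac13$, this tends to zero. Theorem 4 then gives the required assignments, on letting $K$ decrease to 1 sufficiently slowly.

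If $\frac13\le p<1$, the ratio is bounded away from zero. Theorem 4, with $\varepsilon$ sufficiently small, gives the displayed estimate. In particular, every assignment with $BT(\pi)\le2BT^*$ has cost at least $(1+c)TC_p^*$ whp. Q.E.D.

**EXAMPLE:** If cost is proportional to distance or to squared distance, near-optimal delivery time is free to first order. The same is true if cost grows like the fourth root of distance. If cost grows like the square root of distance, keeping the bottleneck within a fixed factor $K>1$ of its minimum multiplies the least total cost by a factor of order $(\ln n)^{1/8}$.
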